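\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tp}{^{\top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\epsb}{\boldsymbol{\varepsilon}}
\renewcommand{\theenumi}{\Alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Hidden Factor estimation by projecting the noise:\\
a short proof for state-space Generalized Factor Analysis Models}
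\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a known, stationary and minimal state-space factor model with strongly
linearly independent loadings and white idiosyncratic noise. Picci, Falconi,
Ferrante and Zorzi showed that, as the number of outputs grows, the pure Kalman
filter is consistent and has an idiosyncratic residual, whereas the one-step
predictor has neither property. We derive this result from one application of
Pythagoras' theorem to the output noise. The argument uses no Riccati equation,
matrix inversion or auxiliary estimator.
\end{abstract}

\noindent\emph{Key words:} Generalized Factor Analysis, Kalman filtering,
orthogonal projection, idiosyncratic noise.

\section{Introduction}

Generalized Factor Analysis (GFA) goes back to \citet{CR83}, who allowed the
noise terms of a factor model to be weakly correlated and let the number $N$ of
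observed variables tend to infinity. The dynamic theory (DGFA) was developed by
\citet{FHLR00} and \citet{FL01}; see \citet{BP15} and \citet{LDA22} for the
system-theoretic point of view. When the factors obey a state equation it is
natural to estimate them by Kalman's methods, and to ask what happens as
$N\to\infty$.

For the smoother this question was studied by \citet{DGR11}, and for the filter
by \citet{PR15} and \citet{BL19}. More recently, \citet{BFR26} have compared
explicit error covariances of least squares, projection and Kalman estimators,
when the Gram matrix of the loadings grows linearly in $N$. Our subject is the
main result of \citet{PFFZ22}, which requires no growth rate and has two halves
(Theorems 1 and 2 there, with Corollaries 1 and 2). The innovation model built on
the one-step predictor does not tend to a DGFA model, and its state is not a
consistent estimate of the factors. The model built on the pure filter does tend
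to a DGFA model, and its state is consistent.

The proof of \citet{PFFZ22} starts from the algebraic Riccati equation. It uses
reachability to make the stabilizing solution invertible, passes to the
information form of the equation, and estimates the inverses which appear there.
A second matrix computation deals with the filter residual. The shortest
alternative known to us compares the filter with the least squares
cross-sectional average, a standard estimator whose error covariance is explicit
\citep{SW11,BFR26}. This gives consistency, after which the residual has to be
bounded by a further estimate.

\subsection{Contributions of the paper}

We look at the estimate of the \emph{noise} instead of the estimate of the state.
The filter residual is the orthogonal projection of the output noise on the data,
so that
\[
\text{noise covariance}=\text{residual covariance}
+\text{error covariance of the common component}.
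\]
The left side is bounded in $N$ by hypothesis, hence so are both terms on the
right. The bound on the first term makes the residual idiosyncratic. The bound on
the second forces the state error to vanish, because the loadings diverge. Under
the hypotheses of \citet{PFFZ22}, listed as Assumptions (A) to (F) in
Section~\ref{sec:models}, this yields the following.
\begin{itemize}
\item[1.] Both halves of their result follow from this one identity, without
computing a gain or an error covariance.
\item[2.] The same argument identifies the limits, componentwise in mean square.
The prediction innovation tends to the output noise plus the common shock, and
the filter model tends to the model which generates the data.
\end{itemize}
The identity itself is classical. It is used to estimate noise covariances in
adaptive filtering \citep{MS99}, it has close relatives among the diagnostics of
data assimilation \citep{DBCP05}, and residuals are viewed as estimates of the
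noise in disturbance smoothing \citep{K93}. Our contribution is the observation
that it settles the asymptotics in $N$; we know of no earlier proof along these
lines.

\medskip
\noindent\emph{Notations:} Random variables are written in boldface. They are
real, have mean zero and finite variance, and form a Hilbert space under the
covariance inner product. For a random vector $\zb$ we put
$\Var\zb:=\E[\zb\zb\tp]$. The relations $\zb\in H$ and $\zb\perp H$, and the
orthogonal projection $\Eh[\zb\mid H]$ on a closed subspace $H$, are understood
componentwise. Similarly, $\zb_N\to\zb$ means that each fixed component converges
in mean square. Finite vectors and matrices are padded with zeros when compared
with infinite ones. The symbol $\|\cdot\|$ is the Euclidean norm of a
deterministic vector or the induced norm of a matrix.

\section{Review of state-space DGFA models}\label{sec:models}

\begin{definition}[\citealp{FL01,PFFZ22}]
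An infinite random vector $\zb$ is \emph{idiosyncratic} if $a_k\tp\zb\to0$
whenever the $a_k\in\ell^2$ are such that $a_k\tp\zb$ has finite variance and
$\|a_k\|\to0$.
\end{definition}

Let $\Sigma_N$ be the covariance of the first $N$ components of $\zb$. It is well
known that \emph{$\zb$ is idiosyncratic if and only if
$\sup_N\|\Sigma_N\|<\infty$}. Indeed,
$\Var(a\tp\zb)\le\|a\|^2\sup_N\|\Sigma_N\|$. Conversely, if the nondecreasing
sequence $\|\Sigma_N\|$ diverges, a top eigenvector $a_N$ of $\Sigma_N$ of length
$\|\Sigma_N\|^{-1/2}$ satisfies $\|a_N\|\to0$ and $\Var(a_N\tp\zb)=1$.

The model has a state $\xb(t)$ of fixed dimension $n\ge1$ and infinitely many
outputs:
\begin{equation}\label{model}
\left\{\begin{aligned}
\xb(t+1)&=A\xb(t)+\vb(t)\\
\yb(t)&=C\xb(t)+\wb(t),
\end{aligned}\right.\qquad t\in\mathbb Z.
\end{equation}
We write $\yb_N$, $C_N$, $\wb_N$ for the first $N$ rows of $\yb$, $C$, $\wb$, and
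set
\[
Q:=\Var\vb(t),\qquad R:=\Var\wb(t),\qquad R_N:=\Var\wb_N(t),\qquad
\lambda_N:=\lambda_{\min}[C_N\tp C_N].
\]
The parameters are known, and the assumptions are those of \citet{PFFZ22}:
\begin{enumerate}
\item $\xb$ is stationary, $\vb$ is white, and the eigenvalues of $A$ lie in the
open unit disc.
\item $\wb$ is white in time and is uncorrelated with $\vb$ at all lags.
\item The columns of $C$ are \emph{strongly linearly independent}, that is,
$\lambda_N\to\infty$.
\item $\wb(t)$ is idiosyncratic, that is, $R_N\le\alpha I$ for some $\alpha$ and
all $N$.
\item The model is wide-sense stationary and minimal; in particular $(A,Q)$ is
reachable.
\item $R_N>0$ for all $N$.
\end{enumerate}
A representation of $\yb$ with loadings $C$ is a \emph{legitimate DGFA model}
when its output noise is idiosyncratic and uncorrelated with its state, as is the
case for \eqref{model}. Minimality will be used only through its consequence
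$Q\ne0$, and (F) only in the appendix. We always take $N$ so large that
$\lambda_N>0$.

Assumption (C) enters through the following inequality, valid for every
$n\times n$ matrix $M\ge0$:
\begin{equation}\label{amplify}
\|C_NMC_N\tp\|=\|M^{1/2}C_N\tp C_NM^{1/2}\|\ge\lambda_N\|M\|.
\end{equation}

\section{The Static case: projecting the noise}

The key step involves only the output equation at one instant, so we drop the
time variable. The estimator may use any information which includes the current
output.

\begin{proposition}\label{prop}
Let $\yb_N=C_N\xb+\wb_N$ with $\Var\wb_N=R_N\le\alpha I$, and let $H$ be a closed
subspace with $\yb_N\in H$. Put $\hat\xb:=\Eh[\xb\mid H]$, $\epsb:=\xb-\hat\xb$
and $\hat\eb:=\yb_N-C_N\hat\xb$. Then
\begin{equation}\label{pyth}
R_N=\Var\hat\eb+C_N(\Var\epsb)C_N\tp .
\end{equation}
In particular, $\Var\hat\eb\le R_N$ and $\|\Var\epsb\|\le\alpha/\lambda_N$.
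\end{proposition}

\begin{proof}
We have $\wb_N=\hat\eb-C_N\epsb$ with $\hat\eb\in H$ and $\epsb\perp H$, which
gives \eqref{pyth}. Both terms on the right of \eqref{pyth} are positive
semidefinite, so each is at most $R_N\le\alpha I$. Now apply \eqref{amplify} with
$M=\Var\epsb$.
\end{proof}

\section{The Dynamic case: the one-step predictor}

Let $H_N^t$ be the closed span of the components of $\yb_N(s)$, $s\le t$. The
steady-state pure filter and one-step predictor are
\[
\hat\xb_N(t):=\Eh[\xb(t)\mid H_N^t],\qquad
\hat\xb_N(t|t-1):=\Eh[\xb(t)\mid H_N^{t-1}].
\]
Call their error covariances $\Pi_N$ and $P_N$, respectively. Both are
nonincreasing in $N$, since $H_N^t$ grows with $N$. For the filter error
$\epsb_N(t):=\xb(t)-\hat\xb_N(t)$, Proposition~\ref{prop} with $H=H_N^t$ gives
\begin{equation}\label{consistent}
\|\Pi_N\|\le\alpha/\lambda_N,\qquad\text{hence}\qquad\epsb_N(t)\to0 .
\end{equation}

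The \emph{innovation} is $\eb_N(t):=\yb_N(t)-C_N\hat\xb_N(t|t-1)$, with
covariance $\Lambda_N$. By (A), $\xb(t)=\sum_{j\ge0}A^j\vb(t-1-j)$. The noises
$\vb(t)$ and $\wb_N(t+1)$ are therefore orthogonal to $\xb(t)$ and to $H_N^t$, as
well as to each other. Thus $\hat\xb_N(t+1|t)=A\hat\xb_N(t)$, and
\begin{align}
\xb(t+1)-\hat\xb_N(t+1|t)&=\vb(t)+A\epsb_N(t),\label{prederr}\\
\eb_N(t+1)&=C_N\vb(t)+\wb_N(t+1)+C_NA\epsb_N(t),\label{innov}
\end{align}
where in each line the summands are orthogonal to one another and to $H_N^t$.

In particular $H_N^{t+1}$ is the orthogonal sum of $H_N^t$ and the span of
$\eb_N(t+1)$. Projecting $\xb(t+1)$ on this sum gives the usual update
\begin{equation}\label{update}
\hat\xb_N(t+1)=\hat\xb_N(t+1|t)+L_N\eb_N(t+1)
\end{equation}
for a matrix $L_N$ whose value we shall not need. With $K_N:=AL_N$ we obtain the
innovation model
\begin{equation}\label{predmodel}
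\left\{\begin{aligned}
\hat\xb_N(t+1|t)&=A\hat\xb_N(t|t-1)+K_N\eb_N(t)\\
\yb_N(t)&=C_N\hat\xb_N(t|t-1)+\eb_N(t).
\end{aligned}\right.
\end{equation}
\citet{PFFZ22} describe this same model through the Riccati equation; the
appendix recalls why the two descriptions agree. Formula \eqref{innov} shows what
goes wrong with it: the innovation contains the common shock $C_N\vb(t)$.

\begin{theorem}\label{th:pred}
Under Assumptions (A) to (F), as $N\to\infty$ we have $\|\Lambda_N\|\to\infty$
and
\[
\eb_N(t)\to\eb(t):=C\vb(t-1)+\wb(t),
\]
and $\eb(t)$ is not idiosyncratic. The limit of \eqref{predmodel} is therefore
not a legitimate DGFA model.
\end{theorem}

\begin{proof}
The rows of $C_N$ do not change with $N$, so the convergence follows from
\eqref{innov} and \eqref{consistent}. By the orthogonality in \eqref{innov}, both
$\Lambda_N$ and the covariance of the first $N$ components of $\eb(t)$ are at
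least $C_NQC_N\tp$. By \eqref{amplify}, this matrix has norm at least
$\lambda_N\|Q\|\to\infty$.
\end{proof}

\begin{corollary}
Under the same assumptions, $P_N$ decreases to $Q\neq0$, so the predictor is not
consistent. The limit of $C_N\hat\xb_N(t|t-1)$ is neither $C\xb(t)$ nor $\yb(t)$.
\end{corollary}

\begin{proof}
By \eqref{prederr} and \eqref{consistent},
$\xb(t)-\hat\xb_N(t|t-1)\to\vb(t-1)$. So $P_N\to Q$, and the limit of
$C_N\hat\xb_N(t|t-1)$ differs from $C\xb(t)$ by $C\vb(t-1)\ne0$ and from $\yb(t)$
by $\eb(t)\ne0$.
\end{proof}

\begin{remark}
The nonzero eigenvalues of $C_NQC_N\tp$ are those of
$Q^{1/2}C_N\tp C_NQ^{1/2}\ge\lambda_NQ$. Hence at least $\rank Q$ eigenvalues of
$\Lambda_N$ diverge.
\end{remark}

\section{The Dynamic case: the pure filter}

Taking $\hat\xb_N(t)$ as the state, we get from \eqref{update} the filtered
innovation model
\begin{equation}\label{filtmodel}
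\left\{\begin{aligned}
\hat\xb_N(t+1)&=A\hat\xb_N(t)+\hat\vb_N(t)\\
\yb_N(t)&=C_N\hat\xb_N(t)+\hat\eb_N(t).
\end{aligned}\right.
\end{equation}
Its state noise is $\hat\vb_N(t):=L_N\eb_N(t+1)$. Its output noise is the
residual of Proposition~\ref{prop},
\begin{equation}\label{resid}
\hat\eb_N(t)=\wb_N(t)+C_N\epsb_N(t),
\end{equation}
whose covariance we denote by $\hat\Lambda_N$.

\begin{theorem}\label{th:filt}
Under Assumptions (A) to (F) the following hold.
\begin{itemize}
\item[(i)] The output noise $\hat\eb_N$ is white. The state noise $\hat\vb_N(t)$
is uncorrelated with $\hat\eb_N(t)$, and indeed with $\hat\eb_N(s)$ for every
$s\ne t+1$.
\item[(ii)] As $N\to\infty$, $\Pi_N\to0$, $\hat\xb_N(t)\to\xb(t)$,
$\hat\vb_N(t)\to\vb(t)$ and $\hat\eb_N(t)\to\wb(t)$.
\item[(iii)] $\hat\Lambda_N\le\alpha I$ for all $N$, and $\hat\Lambda_N$
converges strongly on $\ell^2$ to the bounded operator $R$.
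\end{itemize}
Thus the filter is consistent, and the limit of \eqref{filtmodel} is a legitimate
DGFA model, namely \eqref{model} itself.
\end{theorem}

\begin{proof}
(i) Both $\eb_N(s)$ and $\hat\eb_N(s)$ belong to $H_N^s$, and by \eqref{innov}
and \eqref{resid} both are orthogonal to $H_N^{s-1}$. Any two such vectors with
different values of $s$ are therefore uncorrelated.

(ii) The first two limits are \eqref{consistent}. The last two follow by
comparing \eqref{filtmodel} with \eqref{model} row by row.

(iii) By \eqref{pyth}, $D_N:=R_N-\hat\Lambda_N=C_N\Pi_NC_N\tp$ and
$\hat\Lambda_N$ both lie between $0$ and $\alpha I$. Because of this uniform
bound, it suffices to check convergence on vectors $a$ of finite support. For
these, $R_Na\to Ra$, while $\|D_Na\|^2\le\alpha\,a\tp D_Na\to0$ because
$C_N\tp a$ is eventually constant and $\Pi_N\to0$.
\end{proof}

\begin{remark}
If $c_i$ is the $i$-th row of $C$, then by \eqref{resid} and \eqref{consistent}
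the $i$-th component of $\hat\eb_N(t)-\wb_N(t)$ has variance at most
$\alpha\|c_i\|^2/\lambda_N$. When the entries of $C$ are bounded, the residual
therefore converges uniformly over $i\le N$.
\end{remark}

\begin{remark}
\citet{PFFZ22} compute $\hat\Lambda_N=R_N\Lambda_N^{-1}R_N$ and then invoke a
lower bound on the eigenvalues of $\Lambda_N$. A bound uniform in $N$ need not
exist under (A) to (F). For $R=\mathrm{diag}\{1,1/2,1/3,\dots\}$ and $N>n$, some
nonzero vector supported on the last $n+1$ coordinates is annihilated by
$C_N\tp$, so $\lambda_{\min}[\Lambda_N]\le1/(N-n)$. Their step is easily repaired
by using $\Lambda_N\ge R_N$. In the proof above the issue does not arise.
\end{remark}

\section{Example}

A simple case shows the limits of what Theorem~\ref{th:filt} can assert. Take
$n=1$, $A=0$, $Q=1$, $R=I$, and let every entry of $C$ be $1$, so that $\alpha=1$
and $\lambda_N=N$. Past outputs carry no information about $\xb(t)$, and
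\[
\hat\xb_N(t)=\frac{C_N\tp\yb_N(t)}{N+1},\qquad \Pi_N=\frac1{N+1},\qquad
\Lambda_N=I+C_NC_N\tp,\qquad \hat\Lambda_N=I-\frac{C_NC_N\tp}{N+1}.
\]
The bound \eqref{consistent} is thus asymptotically exact. Next,
$\Var(\hat\eb_N(t)-\wb_N(t))=R_N-\hat\Lambda_N$ has norm $N/(N+1)$. So neither
the componentwise convergence of $\hat\eb_N$ nor the strong convergence of
$\hat\Lambda_N$ can be replaced by convergence in norm. Finally,
$\E[\hat\vb_N(t)\hat\eb_N(t+1)\tp]=C_N\tp/(N+1)\ne0$, so the lag $s=t+1$ must be
excluded in (i). The uncorrelatedness proved by \citet{PFFZ22} is the case $s=t$.

\section{Conclusion}

Under Assumptions (A) to (F), the consistency of the pure filter and the
boundedness of its residual covariance are read off the two terms of the
decomposition \eqref{pyth}. The predictor loses both properties because its error
also contains the latest state noise, which is orthogonal to all past outputs.

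\appendix
\section{About the Riccati equation}

This appendix only matches our definitions with those of \citet{PFFZ22}, and none
of the proofs above uses it. We check the textbook fact
\citep[Chapter~4]{AM79} that $P_N$ is the stabilizing solution of the algebraic
Riccati equation and that $K_N$ is the associated gain. The index $N$ is fixed
and omitted.

Let $\db(t):=\xb(t)-\hat\xb(t|t-1)$. The orthogonal sum $\eb(t)=C\db(t)+\wb(t)$
gives $\Lambda=CPC\tp+R>0$ and $L=PC\tp\Lambda^{-1}$, so that
$K=APC\tp\Lambda^{-1}$. From \eqref{update} we get $\Pi=P-L\Lambda L\tp$, and
then \eqref{prederr} yields
\[
P=A\,[\,P-PC\tp(CPC\tp+R)^{-1}CP\,]\,A\tp+Q .
\]
With $F:=A-KC$ we have the orthogonal sum $\db(t+1)=F\db(t)+\vb(t)-K\wb(t)$,
whence $P=FPF\tp+Q+KRK\tp$. Suppose that $u^*F=\mu u^*$ with $|\mu|\ge1$. Then
$u^*KRK\tp u\le(1-|\mu|^2)\,u^*Pu\le0$, so $u^*K=0$ by (F). It follows that
$u^*A=\mu u^*$, and $u=0$ by (A). Hence $F$ is stable.

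\end{document}
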